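\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}

\title{Square-Root Acceleration of Node-Specific Diffusion LMS with Separable Regressors, and Its Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The diffusion LMS algorithm of Plata-Chaves, Bogdanovi\'c and Berberidis allows each block of global or common parameters to have its own combination weights. We study how much speed this freedom can provide. The regressors are assumed separable: each node observes a fixed mixture of its blocks of interest, with gains bounded above and away from zero. Let $\kappa$ be the condition number of the network covariance matrix. With doubly stochastic or Perron-corrected weights, and step-sizes bounded away from the stand-alone stability limit, the settling time is at least of order $\kappa$ on every instance. In contrast, on every instance, an arbitrarily small change of the Metropolis weights, chosen offline from the regressor statistics, gives mean-square convergence with time constant $O(\sqrt{\kappa})$. No momentum, extra memory or extra transmission is used. The constants depend on the network, the model bounds and the size of the change, but not on $\kappa$. They are not explicit in general; a closed-form design is given for the case where the nodes have equal excitation covariances and the non-global gains are well conditioned. The order $\sqrt{\kappa}$ cannot be improved on any instance by row-stochastic weights with bounded step-sizes and overshoot, and the accompanying steady-state error has the least possible order. For general regressors, an example shows that no such acceleration need exist.
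\end{abstract}

\section{Introduction}

\IEEEPARstart{D}{iffusion} strategies for estimation over networks are usually judged by how closely they approach a centralized Least Mean Squares (LMS) filter~\cite{sayed}. When all nodes estimate the same vector, there is a good reason for this benchmark. For small step-sizes, the combination matrix acts through its Perron vector, and the network behaves as a centralized gradient recursion on a weighted sum of the local costs~\cite{chensayed}. The weights can favor the less noisy nodes~\cite{zhao}, but the speed is still governed by the condition number of a weighted covariance matrix.

In Node-Specific Parameter Estimation (NSPE), the nodes have different but overlapping interests. For this problem, Plata-Chaves \emph{et al}.\ proposed a diffusion algorithm, D-NSPE, in which every shared block of parameters has its own row-stochastic combination matrix~\cite{plata}. They analyzed it for mutually independent regressor blocks. In a spectrum sensing experiment with unequal noise levels, they also observed that adaptive block-wise weights can outperform their centralized-like benchmark. Block-wise weights were later used to exploit partial similarities between tasks~\cite{group}. For general coupled costs, Alghunaim and Sayed divided the step-size of each block by the corresponding Perron entry, which restores the behavior of a centralized gradient method~\cite{coupled}. Centralized performance is also the target of the strategies for subspace constraints in~\cite{subspace}.

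The usual way to replace a condition number $\kappa$ by $\sqrt\kappa$ is to store additional state, as in momentum methods~\cite{polyak,jain} and in averaging with node memory~\cite{oreshkin}. Asymmetric weights can speed up consensus without memory~\cite{hao}, but that gain concerns the mixing of the graph and not the conditioning of the data. The mechanism closest to ours is the unmatched backprojector of tomography, where the iteration matrix $I-\mu U^\top U$ is replaced by $I-\mu W^\top U$. Convergence conditions and rates for a given $W$ appear in~\cite{zeng,dong,lorenz}, and it is known that a mismatch can be beneficial. To our knowledge, it has not been shown that a $W$ close to $U$, and with the same zeros, can always deliver a square-root speed-up. This is the question raised by D-NSPE, whose weights can rescale the contribution of a node to a block but cannot create one.

We answer it for separable regressors with bounded gains, a model that contains the spectrum sensing problem of~\cite{plata} when the channels are flat, static and known. For a fixed network, with constants independent of $\kappa$, we prove the following.
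\begin{itemize}
\item Every instance admits weights, arbitrarily close to the Metropolis weights, for which the unmodified D-NSPE recursion has mean-square time constant $O(\sqrt\kappa)$ (Theorem~\ref{t:main}). On complete graphs with equal excitation covariances and well-conditioned non-global gains, both the weights and the constants are explicit (Theorem~\ref{t:closed}).
\item On every instance, doubly stochastic weights and the Perron correction of~\cite{coupled} need $\Omega(\kappa)$ iterations, provided that the step-sizes keep a fixed margin from the stand-alone stability limit (Theorem~\ref{t:balanced}).
\item On every instance, row-stochastic weights with bounded step-sizes and overshoot need $\Omega(\sqrt\kappa)$ iterations. For two scalar global blocks with positive gains, a step-size bound alone suffices. Without separability, the best settling time under that step-size bound can be $\Omega(\kappa)$ (Theorem~\ref{t:lower}).
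\item The accelerated design has the least order of steady-state error compatible with its speed (Theorem~\ref{t:noise}).
\end{itemize}
All nodes have the same noise level, so none of this gain comes from favoring reliable nodes.

Section~\ref{s:problem} states the problem and Section~\ref{s:design} constructs the weights. Section~\ref{s:analysis} proves the upper and lower bounds. Section~\ref{s:example} works out a spectrum sensing example, and Section~\ref{s:end} concludes.

All quantities are real, except in the Appendix, and random ones are set in boldface. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $\|x\|_\Gamma^2=x^\top\Gamma x$, and $\preceq$ is the semidefinite order. We write $\otimes$ for the Kronecker product, $\col\{\cdot\}$ for vertical stacking and $\diag\{\cdot\}$ for a (block) diagonal matrix.

\section{Problem statement}\label{s:problem}

Consider an undirected network of $N$ nodes and an unknown vector $w^o=\col\{w_1^o,\dots,w_J^o\}$ with blocks $w_j^o\in\mathbb R^m$. Block $j$ is of interest to a nonempty connected set of nodes $\cC_j$. It is global if $\cC_j$ is the whole network, local if $|\cC_j|=1$, and common otherwise. The set $\cI_k=\{j:k\in\cC_j\}$ is nonempty for every $k$. At time $i\ge1$, node $k$ observes a regressor $\mathbf U_{k,i}$ and the measurement
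\begin{equation}\label{e:model}
\mathbf d_{k,i}=\mathbf U_{k,i}\col\{w_j^o\}_{j\in\cI_k}+\bv_{k,i},
\qquad \mathbf U_{k,i}=g_k^\top\otimes\bS_{k,i}.
\end{equation}
Here $g_k=\col\{g_{kj}\}_{j\in\cI_k}$ is a deterministic vector of gains and the excitation $\bS_{k,i}$ has $m$ columns. We call such regressors \emph{separable}. Node $k$ sees only the mixture $\sum_jg_{kj}w_j^o$, so it needs the other nodes to tell its blocks apart. Model~\eqref{e:model} is a case of the observation model of~\cite{plata}, but its regressor blocks are correlated, which the analysis in~\cite{plata} excludes. For fixed $\beta\in(0,1]$ and $\theta>0$, we assume:
\begin{itemize}
\item[A1)] All $\bS_{k,i}$ and $\bv_{k,i}$ are mutually independent, with laws that do not depend on $i$. The noise has zero mean and covariance $\sigma_v^2I$.
\item[A2)] The matrix $\Psi_k=E\,\bS_{k,i}^\top\bS_{k,i}$ satisfies $\beta I\preceq\Psi_k\preceq I$, and $E(\bS_{k,i}^\top\bS_{k,i})^2\preceq\theta\Psi_k$.
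\item[A3)] $\beta\le|g_{kj}|\le1$ for $j\in\cI_k$. The $N\times J$ matrix $G=[g_{kj}]$, completed with zeros, has full column rank.
\end{itemize}
Put $\Psi=\diag\{\Psi_k\}$. A pair $(G,\Psi)$ is called an \emph{instance}. Define
\[
U=\Psi^{1/2}(G\otimes I_m),\qquad R=U^\top U,\qquad
\eps=\sqrt{\lambda_{\min}(R)},\qquad \kappa=\lambda_{\max}(R)/\eps^2 .
\]
The matrix $R$ is the one in the centralized normal equations. Both $R$ and $R_k=E\,\mathbf U_{k,i}^\top\mathbf U_{k,i}$ have diagonal entries at least $\beta^3$, and $\lambda_{\max}(R)\le NJ$. Hence $1/\eps$ has the order of $\sqrt\kappa$. It is large when the columns of $G$ are nearly dependent.

Node $k$ keeps an estimate $\mathbf w_k^{(i)}=\col\{\mathbf w_{k,j}^{(i)}\}_{j\in\cI_k}$. From deterministic initial guesses, the Adapt-then-Combine form of D-NSPE~\cite{plata} computes
\begin{equation}\label{e:alg}
\boldsymbol\psi_k^{(i)}=\mathbf w_k^{(i-1)}+\mu_k\mathbf U_{k,i}^\top\big(\mathbf d_{k,i}-\mathbf U_{k,i}\mathbf w_k^{(i-1)}\big),
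\qquad
\mathbf w_{k,j}^{(i)}=\sum_{\ell\in\cC_j}[A_j]_{k\ell}\,\boldsymbol\psi_{\ell,j}^{(i)} .
\end{equation}
Each $A_j$ is nonnegative and row-stochastic, and its off-diagonal entries vanish between non-neighbors. Let $\bq_i$ stack the errors $w_j^o-\mathbf w_{k,j}^{(i)}$ over all $k$ and $j\in\cI_k$. The \emph{settling time} $\tau$ is the first $i$ at which, starting from zero guesses,
\[
\|E\bq_i\|\le\tfrac12\|w^o\|\quad\text{for every }w^o .
\]
We set $\tau=\infty$ if there is no such $i$. Our problem is to find how small $\tau$ can be made by the choice of the matrices $A_j$, while retaining mean-square convergence.

\section{A solution of the weight design problem}\label{s:design}

We first record what a centralized LMS filter achieves. We then describe two designs for the weights, whose analysis is left to Section~\ref{s:analysis}.

\subsection{Centralized benchmark}\label{s:central}

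The mean error of centralized LMS is propagated by $I-\mu R$, whose spectral radius is at least $(\kappa-1)/(\kappa+1)$. A fusion center may also use a positive diagonal matrix $D_1$ of step-sizes and a positive diagonal matrix $D_2$ of node weights. This gives $I-D_1U^\top D_2U$.

When all blocks are global, these options do not change the order. The smallest eigenvalue of $D_1^{1/2}U^\top D_2UD_1^{1/2}$ is at most $\|D_1\|\|D_2\|\eps^2$. Its diagonal entry with the largest step-size is at least $\|D_1\|\|D_2\|\beta^3$, from the node with the largest weight alone. Stability requires this entry to be below $2$, so the spectral radius is always at least $1-2\eps^2/\beta^3$.

\subsection{Diffusion-based designs}\label{s:designs}

Fix nominal combination matrices $\bar A_j$ that are doubly stochastic and irreducible with positive diagonal, such as the Metropolis matrices. Fix also a tolerance $\delta\in(0,1)$. Let $G_*=[g^*_{kj}]$ be any matrix with the same signs and zeros as $G$. For $k\in\cC_j$, define
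\begin{equation}\label{e:p}
p_{kj}=\frac{g^*_{kj}}{g_{kj}},\qquad p_j=\sum_{k\in\cC_j}p_{kj},\qquad
\pi_{kj}=\frac{p_{kj}}{p_j},\qquad t_{kj}=\frac{\min_{\ell\in\cC_j}p_{\ell j}}{p_{kj}},
\end{equation}
and set
\begin{equation}\label{e:weights}
A_j=I-\diag\{t_{kj}\}_{k\in\cC_j}\,(I-\bar A_j).
\end{equation}
Thus node $k$ performs a fraction $t_{kj}\in(0,1]$ of its nominal combination step for block $j$. The matrix $A_j$ is row-stochastic and respects the graph. Since $\pi_{kj}t_{kj}$ does not depend on $k$, the vector $\pi_j=\col\{\pi_{kj}\}_k$ satisfies $\pi_j^\top A_j=\pi_j^\top$.

If the nodes were in agreement and used a common step-size $\mu$, their $\pi_j$-weighted mean errors would be propagated by $I-\mu W^\top U$, where
\begin{equation}\label{e:W}
W=\Psi^{1/2}\big(G_*\diag\{1/p_j\}\otimes I_m\big).
\end{equation}
The nominal weights correspond to $G_*=G$. Then both $W$ and $U$ have a singular value of order $\eps$, and the slowest mode has rate $\mu\eps^2$. We look for a $G_*$ that stays well conditioned as $\eps\to0$ and keeps every mode stable. The obvious candidate, obtained by raising the small singular values of $G$, does not in general preserve the zeros. Instead, we borrow $G_*$ from another instance, taken from a finite list.

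Let $D=\diag\{1/|\cC_j|\}\otimes I_m$, and let $\eta\in(0,\beta)$ be a resolution to be fixed in Section~\ref{s:structure}.

\noindent\rule{\linewidth}{0.4mm}\\
\textbf{Design 1 (any network and any instance)}
\begin{itemize}
\item For every instance, fix a thin singular value decomposition $UD^{1/2}=Y\Sigma X^\top$, with the diagonal of $\Sigma$ nonincreasing.
\item Partition the instances into finitely many classes such that, within a class, each of $G$, $\Psi^{1/2}$, $Y$ and $X$ varies by at most $\eta$ in norm. This is possible because these matrices are bounded. Fix one representative of each class.
\item Given an instance, let $G_*$ be the gain matrix of its representative and use~\eqref{e:p}--\eqref{e:weights}.
\end{itemize}
\noindent\rule{\linewidth}{0.4mm}

Global blocks impose no zeros, and for them a formula is available. Let the first $Q\ge1$ blocks be global, and split $G=[G_g\ \ G_c]$ accordingly.

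\noindent\rule{\linewidth}{0.4mm}\\
\textbf{Design 2 (closed form, for $\Psi_1=\dots=\Psi_N$)}
\begin{itemize}
\item Project the columns of $G_g$ onto the orthogonal complement of the range of $G_c$. Write the result in polar form as $OH$, with $O^\top O=I_Q$ and $H$ symmetric positive definite.
\item Choose $\zeta>0$ with $\zeta|O_{kj}|\le|g_{kj}|/2$ for all $k$ and $j\le Q$. Any $\zeta\le\beta/2$ is admissible.
\item Set $G_*=[G_g+\zeta O\ \ G_c]$ and use~\eqref{e:p}--\eqref{e:weights}. On a complete graph, one may use $[A_j]_{k\ell}=\pi_{\ell j}$ in place of~\eqref{e:weights}.
\end{itemize}
\noindent\rule{\linewidth}{0.4mm}

Both designs are carried out offline and require knowledge of the instance. They leave the storage, the arithmetic and the transmissions of~\eqref{e:alg} unchanged.

\section{Performance analysis}\label{s:analysis}

Throughout this section, $c$ and $C$ denote positive constants that may change from line to line. They may depend on the graph, the sets $\cC_j$, the matrices $\bar A_j$ and the numbers $m,\beta,\theta,\delta$. They never depend on the instance, the step-size, the noise level or the time.

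\subsection{Network-wide recursion}

Let $\cE$ be the matrix that copies each block $j$ to all nodes in $\cC_j$, and let $\cA$ apply $A_j\otimes I_m$ to the copies of block $j$. Define
\[
\cM=\diag\{\mu_kI\},\qquad \cG=\diag\{g_k^\top\otimes I_m\},\qquad \Phi=\Psi^{1/2}\cG .
\]
Then $\cA\cE=\cE$, $\Phi\cE=U$ and $\Phi^\top\Phi=\diag\{R_k\}$. Moreover, $\|\Phi\|\le\sqrt J$, $\|\cA\|\le\sqrt N$ and $\|x\|\le\|\cE x\|\le\sqrt N\|x\|$. With $\bS_i=\diag\{\bS_{k,i}\}$ and $\bv_i=\col\{\bv_{k,i}\}$, recursion~\eqref{e:alg} reads
\begin{equation}\label{e:rec}
\bq_i=\cA\big[\bq_{i-1}-\cM\Phi^\top(\Phi\bq_{i-1}+\bs_i)\big],\qquad
\bs_i=\Psi^{-1/2}\big[(\bS_i^\top\bS_i-\Psi)\cG\bq_{i-1}+\bS_i^\top\bv_i\big].
\end{equation}
By A1 and A2, the vector $\bs_i$ has zero mean given the past, and
\begin{equation}\label{e:s}
E\|\bs_i\|^2\le\frac\theta\beta\,E\|\Phi\bq_{i-1}\|^2+Nm\sigma_v^2 .
\end{equation}
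Zero initial guesses give $q_0=\cE w^o$. Therefore
\begin{equation}\label{e:B}
E\bq_i=B^iq_0,\qquad B=\cA(I-\cM\diag\{R_k\}),\qquad
\tau=\min\{i:\|B^i\cE\|\le\tfrac12\}\ge1 .
\end{equation}

For the weights of Section~\ref{s:designs}, define the averaging matrix $\Pi$ by $(\Pi q)_j=\sum_k\pi_{kj}q_{k,j}$. It satisfies
\[
\Pi\cA=\Pi,\qquad \Pi\cE=I,\qquad \Pi\Phi^\top=W^\top,\qquad \|\Pi\|\le1 .
\]
Put $\cA_\perp=\cA-\cE\Pi$, so that $(I-\cE\Pi)\cA=\cA_\perp=\cA_\perp(I-\cE\Pi)$.

Each $\bar A_j^\top\bar A_j$ is symmetric, doubly stochastic and primitive. Hence, when all $t_{kj}=1$, we have $\|\cA_\perp\|=1-4\alpha$ for some $\alpha\in(0,1/4]$. Under~\eqref{e:weights}, $\cA_\perp$ is a continuous function of the $t_{kj}$ alone, because $\pi_{kj}$ is proportional to $1/t_{kj}$. After decreasing $\delta$ if necessary, we may thus assume that
\begin{equation}\label{e:gap}
\|\cA_\perp\|\le1-3\alpha\quad\text{whenever all }t_{kj}\in[1-\delta,1].
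\end{equation}

\subsection{Structure of the averaged recursion}\label{s:structure}

We show that Design~1 has the following property, for a constant $b$ that does not depend on the instance. There are an invertible matrix $T$ and a symmetric matrix $\Lambda$ such that, with $F=UT\Lambda^{-1}$,
\begin{equation}\label{e:cert}
\|T\|,\ \|T^{-1}\|,\ \|F\|\le b,\qquad
\frac\eps b\,I\preceq\Lambda\preceq bI,\qquad
\|I-T^{-1}W^\top F\|\le\frac14 .
\end{equation}
In words, $W^\top U$ is similar to $\Lambda$ up to a small \emph{relative} error. An absolute error bound would not suffice, since $\eps$ can be far smaller than $\eta$.

Mark the matrices of the representative with an asterisk. The constants hidden in $O(\eta)$ below depend only on $N,J,m,\beta$. By A3, $p_{kj}=1+O(\eta)$. Consequently $t_{kj}=1-O(\eta)$, and
\[
\Delta=\diag\{|\cC_j|/p_j\}\otimes I_m=I+O(\eta),\qquad
\Omega=Y_*^\top\Psi_*^{-1/2}\Psi^{1/2}Y=I+O(\eta).
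\]
Substituting $(G_*\otimes I_m)D^{1/2}=\Psi_*^{-1/2}Y_*\Sigma_*X_*^\top$ into~\eqref{e:W} gives
\[
W^\top=D^{1/2}\Delta X_*\Sigma_*Y_*^\top\Psi_*^{-1/2}\Psi^{1/2}.
\]
The matrix $X^\top\Delta X_*$ equals $I+O(\eta)$. Gaussian elimination without pivoting is defined and smooth near $I$. For small $\eta$ we can therefore write
\[
X^\top\Delta X_*=LP,
\]
where $L=I+O(\eta)$ is lower triangular and $P=I+O(\eta)$ is upper triangular. Choose
\[
T=D^{1/2}XL\Sigma_*,\qquad \Lambda=\Sigma\Sigma_* .
\]
Then $UT=Y\Sigma L\Sigma_*$, and direct multiplication yields
\begin{equation}\label{e:graded}
F=Y(\Sigma L\Sigma^{-1}),\qquad
T^{-1}W^\top F=(\Sigma_*^{-1}P\Sigma_*)\,\Omega\,(\Sigma L\Sigma^{-1}).
\end{equation}

The diagonals of $\Sigma$ and $\Sigma_*$ are nonincreasing. Each of the two conjugations in~\eqref{e:graded} therefore preserves the diagonal of its triangular factor and multiplies every other nonzero entry by a number in $(0,1]$. This observation is familiar from convergence proofs for the LR and QR algorithms~\cite{wilkinson}. It follows that both conjugated factors equal $I+O(\eta)$, \emph{whatever the singular values are}.

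We now fix $\eta$ so small that all $t_{kj}\ge1-\delta$, that $\|L\|,\|L^{-1}\|,\|F\|\le2$, and that the last inequality in~\eqref{e:cert} holds. With $\eta$ fixed, there are finitely many representatives, and each has full column rank. Hence $\Sigma_*\succeq\eps_*I$ for a single $\eps_*>0$. We also have $\|\Sigma\|,\|\Sigma_*\|\le\sqrt{NJ}$ and $\Sigma\succeq(\eps/\sqrt N)I$. Thus
\[
\|T\|\le2\sqrt{NJ},\qquad \|T^{-1}\|\le\frac{2\sqrt N}{\eps_*},\qquad
\frac{\eps_*\eps}{\sqrt N}\,I\preceq\Lambda\preceq NJ\,I ,
\]
which proves~\eqref{e:cert}.

\subsection{Mean-square performance}\label{s:ms}

We next include the disagreement between nodes and the randomness of the regressors. The step-size must not be required to shrink with $\eps$, since that would cancel the gain. The argument uses only~\eqref{e:gap}, \eqref{e:cert} and the following lemma, which is proved in the Appendix.

\begin{lemma}\label{l:power}
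Let $K$ and $\Gamma=\Gamma^\top$ be $d\times d$ matrices with $\|I-K\|\le1-\alpha$ and $\gamma I\preceq\Gamma\preceq I$, where $0<\alpha<1$ and $0<\gamma\le1$. Then $\|(I-K\Gamma)^i\|\le(2\mathrm e d/\alpha)(1-\alpha\gamma)^i$ for all $i\ge0$.
\end{lemma}

Let $h\in(0,1]$ be a small number, and let all step-sizes equal $\mu\le h^2$. Until $h$ is fixed, the constants $C$ do not depend on it. Introduce
\[
\by_i=\begin{bmatrix}\by_i'\\ \by_i''\end{bmatrix}
=\begin{bmatrix}T^{-1}\Pi\bq_i\\ h(I-\cE\Pi)\bq_i\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}\mu\Lambda&0\\0&I\end{bmatrix},\qquad
Z=\begin{bmatrix}T^{-1}W^\top\\ h\cA_\perp\Phi^\top\end{bmatrix}.
\]
Then $\bq_i=\cE T\by_i'+\by_i''/h$. Since $\Phi\cE T=F\Lambda$, we have
\begin{equation}\label{e:res}
\mu\Phi\bq_i=\big[F\ \ (\mu/h)\Phi\big]\,\Gamma\by_i .
\end{equation}
Multiplying~\eqref{e:rec} by $T^{-1}\Pi$ and by $h(I-\cE\Pi)$, and using~\eqref{e:res}, we obtain
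\begin{equation}\label{e:y}
\by_i=(I-K\Gamma)\by_{i-1}-\mu Z\bs_i,\qquad
I-K=\begin{bmatrix}
I-T^{-1}W^\top F&-(\mu/h)T^{-1}W^\top\Phi\\
-h\cA_\perp\Phi^\top F&\cA_\perp-\mu\cA_\perp\Phi^\top\Phi
\end{bmatrix}.
\end{equation}
By~\eqref{e:gap} and~\eqref{e:cert}, and because $1/4\le1-3\alpha$ and $\mu/h\le h$, we have $\|I-K\|\le1-3\alpha+Ch$. For small $h$, the hypotheses of Lemma~\ref{l:power} therefore hold with $\gamma=\mu\eps/b$. Furthermore, \eqref{e:s}, \eqref{e:res} and the definition of $Z$ give
\begin{equation}\label{e:noise}
\mu^2E\|\bs_i\|^2\le C\,E\|\Gamma\by_{i-1}\|^2+C\mu^2\sigma_v^2,\qquad
\|\Gamma^{1/2}Z\|^2\le C(\mu+h^2)\le Ch^2 .
\end{equation}

Using $\Gamma\preceq I$ and $K+K^\top-K^\top K=I-(I-K)^\top(I-K)\succeq\alpha I$, we find
\[
(I-K\Gamma)^\top\Gamma(I-K\Gamma)
=\Gamma-\Gamma(K+K^\top-K^\top\Gamma K)\Gamma\preceq\Gamma-\alpha\Gamma^2 .
\]
Put $V_i=E\|\by_i\|_\Gamma^2$. Since $\bs_i$ has zero conditional mean, \eqref{e:y} and~\eqref{e:noise} imply
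\[
V_i\le V_{i-1}-(\alpha-Ch^2)\,E\|\Gamma\by_{i-1}\|^2+C\mu^2\sigma_v^2 .
\]
Fix $h$ so small that, in addition, $Ch^2\le\alpha/2$. This choice does not depend on the instance. With $\varrho=1-\alpha\gamma/4$, the inequality $\Gamma^2\succeq\gamma\Gamma$ gives
\[
\tfrac\alpha4\,E\|\Gamma\by_{l-1}\|^2\le\varrho V_{l-1}-V_l+C\mu^2\sigma_v^2\qquad(l\ge1).
\]
Multiply by $\varrho^{i-l}$ and sum over $l$. The terms in $V$ telescope, and $V_0\le\|y_0\|^2$, so
\begin{equation}\label{e:sum}
\sum_{l=1}^i\varrho^{i-l}E\|\Gamma\by_{l-1}\|^2\le C\varrho^i\|y_0\|^2+C\mu^2\sigma_v^2/\gamma .
\end{equation}

Finally, iterating~\eqref{e:y} expresses $\by_i$ as $(I-K\Gamma)^iy_0-\mu\sum_{l=1}^i(I-K\Gamma)^{i-l}Z\bs_l$. These terms are orthogonal in mean square. Lemma~\ref{l:power} gives $\|(I-K\Gamma)^l\|^2\le C\varrho^l$. Together with~\eqref{e:noise} and~\eqref{e:sum}, this yields
\[
E\|\by_i\|^2\le C\varrho^i\|y_0\|^2+C\sum_{l=1}^i\varrho^{i-l}\big(E\|\Gamma\by_{l-1}\|^2+\mu^2\sigma_v^2\big)
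\le C\varrho^i\|y_0\|^2+C\mu^2\sigma_v^2/\gamma .
\]
The norms of $\by_i$ and $\bq_i$ agree up to constant factors. Taking $\sigma_v=0$ and using $\|E\bq_i\|^2\le E\|\bq_i\|^2$ also bounds $\|B^i\|$, and hence $\tau$. We have proved the main result.

\begin{theorem}\label{t:main}
Fix the network, the interest sets, the nominal matrices and $m,\beta,\theta,\delta$. There are constants $\mu_0,c,C>0$ with the following property. For all data that satisfy~\eqref{e:model} and A1--A3, Design~1 produces weights that differ from the nominal ones by at most $\delta$ in each entry. For every common step-size $0<\mu\le\mu_0$, every initial condition and every $i\ge0$, they give
\begin{equation}\label{e:main}
E\|\bq_i\|^2\le C(1-c\mu\eps)^i\|q_0\|^2+C\,\frac{\mu\sigma_v^2}{\eps}.
\end{equation}
Moreover, $\sup_i\|B^i\|\le C$ and $\tau\le C/(\mu\eps)$. In particular, $\mu=\mu_0$ gives $\tau=O(\sqrt\kappa)$.
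\end{theorem}

\emph{Remark 1:} The combined iterates of the Combine-then-Adapt form in~\cite{plata} also obey~\eqref{e:alg}. One further adaptation step multiplies the mean-square error by at most $C$ and adds at most $C\mu^2\sigma_v^2$. Hence~\eqref{e:main} holds for that form too.

\emph{Remark 2:} For the mean behavior, separability is needed only up to an error of order $\eps$. Write $\|B^i\|\le C\rho^i$ with $\rho=1-c\mu\eps$. In the norm $\sup_l\rho^{-l}\|B^lx\|$, the matrix $B$ has norm at most $\rho$, which shows that $\|(B')^i\|\le C(\rho+C\|B'-B\|)^i$ for any $B'$. Thus $\tau\le C/(\mu\eps)$ survives any change of the $R_k$ whose norm is a sufficiently small constant multiple of $\eps$.

\subsection{Performance of the closed-form design}

Let $\Psi_k=\Psi_1$ for all $k$. Let $\nu\in(0,1]$ satisfy $G_c^\top G_c\succeq\nu\diag\{|\cC_j|\}_{j>Q}$, with $\nu=1$ if $Q=J$. In Design~2 we have $O^\top G_c=0$ and $O^\top G_g=H$. Hence
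\[
R_*=G_*^\top G=G^\top G+\zeta\diag\{H,0\}
\]
is symmetric. For $x=\col\{x_g,x_c\}\in\mathbb R^J$, we have $\|Hx_g\|=\min_{x_c}\|Gx\|\ge\eps\|x_g\|$, so $H\succeq\eps I$. Since also $\|G_g\|^2\le NQ$, we get
\[
x^\top R_*x\ge\|Gx\|^2+\zeta\eps\|x_g\|^2,\qquad
\sum_j|\cC_j|x_j^2\le N\|x_g\|^2+\frac{\|G_cx_c\|^2}{\nu}
\le\frac2\nu\|Gx\|^2+N\Big(1+\frac{2Q}\nu\Big)\|x_g\|^2 .
\]
Consequently,
\begin{equation}\label{e:r}
R_*\succeq r\diag\{|\cC_j|\},\qquad
r=\min\Big\{\frac\nu2,\ \frac{\zeta\eps}{N(1+2Q/\nu)}\Big\}.
\end{equation}

Suppose that the graph is complete, that $[A_j]_{k\ell}=\pi_{\ell j}$, and that the nodes of each $\cC_j$ share their initial guess for block $j$. With a common step-size $\mu$, we then have $\bq_i=\cE\bx_i$, where
\[
\bx_{i,j}=\bx_{i-1,j}-\frac\mu{p_j}\sum_{k\in\cC_j}p_{kj}g_{kj}\mathbf f_{k,i},\qquad
\mathbf f_{k,i}=\bS_{k,i}^\top\Big(\bS_{k,i}\sum_{j\in\cI_k}g_{kj}\bx_{i-1,j}+\bv_{k,i}\Big).
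\]
Now put $V_i=E\sum_jp_j\|\bx_{i,j}\|^2$ and $J_0=\max_k|\cI_k|$. Since $p_{kj}\in[1/2,3/2]$, we have $\frac12E\|\bq_i\|^2\le V_i\le\frac32E\|\bq_i\|^2$. By the Cauchy--Schwarz inequality and A2,
\[
E\sum_j\frac1{p_j}\Big\|\sum_kp_{kj}g_{kj}\mathbf f_{k,i}\Big\|^2
\le\frac{3J_0}2\sum_kE\|\mathbf f_{k,i}\|^2
\le\frac{3J_0}2\Big(\theta E\|\bx_{i-1}\|^2_{G^\top G\otimes\Psi_1}+Nm\sigma_v^2\Big).
\]
The cross term in the expansion of $V_i$ is $-2\mu E\|\bx_{i-1}\|^2_{R_*\otimes\Psi_1}$, and $G^\top G\preceq R_*$. For $\mu\le2/(3\theta J_0)$, it follows from~\eqref{e:r} that
\[
V_i\le V_{i-1}-\mu E\|\bx_{i-1}\|^2_{R_*\otimes\Psi_1}+\tfrac32J_0Nm\mu^2\sigma_v^2
\le\big(1-\tfrac23\mu\beta r\big)V_{i-1}+\tfrac32J_0Nm\mu^2\sigma_v^2 .
\]
The last factor is positive because A2 forces $\theta\ge\beta$. Iteration gives the next statement.

\begin{theorem}\label{t:closed}
Assume~\eqref{e:model} and A1--A3, with equal $\Psi_k$, a complete graph and shared initial guesses. Use Design~2 with $[A_j]_{k\ell}=\pi_{\ell j}$ and a common step-size $0<\mu\le2/(3\theta J_0)$. Then, with $r$ as in~\eqref{e:r},
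\[
E\|\bq_i\|^2\le3\big(1-\tfrac23\mu\beta r\big)^i\|q_0\|^2+\frac{9J_0Nm}{2\beta r}\,\mu\sigma_v^2 .
\]
\end{theorem}

If the entries of $O$ are at most a constant times $1/\sqrt N$, then $\zeta$ can have order $\sqrt N$. For fixed $\beta,\nu,Q$, the number $r$ then has the order of $\sqrt{\lambda_{\min}(R/N)}$, with no further dependence on the network size.

\emph{Remark 3:} On an arbitrary graph, Design~2 with $\zeta=\delta\beta/2$ and weights~\eqref{e:weights} satisfies the conclusions of Theorem~\ref{t:main}, with constants that also depend on $\nu$. Indeed, $t_{kj}\ge1-\delta$, so it suffices to check~\eqref{e:cert}. Take $T=\diag\{p_j^{-1/2}\}\otimes I_m$ and $\Lambda=T(R_*\otimes\Psi_1)T$. Then $T^{-1}W^\top F=I$, and~\eqref{e:r} gives the lower bound on $\Lambda$. To bound $F$, we need $\|Gx\|\le C\|R_*x\|$. Write $Gx=z+OHx_g$ with $z$ in the range of $G_c$. Then
\[
R_*x=\col\{G_g^\top z+(H+\zeta I)Hx_g,\ G_c^\top z\}.
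\]
The second block gives $\sqrt\nu\|z\|\le\|R_*x\|$. The first gives $\zeta\|Hx_g\|\le\|R_*x\|+\|G_g\|\|z\|$, as required.

\subsection{Limits of balanced weights}

We now turn to lower bounds. From here on, $u$ is a unit vector with $\|Uu\|=\eps$, and $z_i=B^i\cE u$. We may assume $\tau<\infty$, so that $\|z_0\|\ge1$ and $\|z_\tau\|\le1/2$.

To cover later variants of D-NSPE, we let $\cM$ contain a separate step-size $\mu_{kj}>0$ for every node and block. Call a scheme \emph{balanced} if there are numbers $\varpi_{kj}\in(0,1]$ and $\bar\mu_k$ such that, for every $j$ and all $k,\ell\in\cC_j$,
\[
\sum_{k'\in\cC_j}\varpi_{k'j}[A_j]_{k'\ell}=\varpi_{\ell j},\qquad
\sum_{k'\in\cC_j}\varpi_{k'j}\ge1,\qquad
\varpi_{kj}\mu_{kj}=\bar\mu_k .
\]
D-NSPE with doubly stochastic matrices, symmetric or not, is balanced with $\varpi_{kj}=1$. The unconstrained coupled diffusion of~\cite{coupled} is balanced with $\varpi_{kj}$ equal to the Perron entries.

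Let $\cP=\diag\{\varpi_{kj}I_m\}$, $\cS=\diag\{\bar\mu_kR_k\}$ and $\bar\mu=\max_k\bar\mu_k$. The matrix $\cM\diag\{R_k\}=\cP^{-1}\cS$ is self-adjoint and positive semidefinite in the inner product defined by $\cP$. Suppose that its eigenvalues are at most $\omega<2$. By Jensen's inequality, $\cA$ does not increase $\|\cdot\|_\cP$. Therefore
\[
\|z_{i+1}\|_\cP^2\le\|z_i\|_\cP^2-(2-\omega)\|z_i\|_\cS^2,
\qquad\text{so}\qquad
\sum_{i\ge0}\|z_i\|_\cS^2\le\frac{\|z_0\|_\cP^2}{2-\omega}.
\]
We also have $z_0^\top\cP\cA=z_0^\top\cP$ and $\|z_0\|_\cS^2\le\bar\mu\eps^2$. The Cauchy--Schwarz inequality then gives
\[
\|z_0\|_\cP\|z_\tau\|_\cP\ge z_0^\top\cP z_\tau
=\|z_0\|_\cP^2-\sum_{i<\tau}z_0^\top\cS z_i
\ge\|z_0\|_\cP^2-\|z_0\|_\cP\sqrt{\frac{\tau\bar\mu\eps^2}{2-\omega}} .
\]
Here $\|z_0\|_\cP\ge1$ and $\|z_\tau\|_\cP\le1/2$, so the square root is at least $1/2$. Finally, $\bar\mu_k\le\mu_{kj}$ implies $\bar\mu_k\beta^3\le\bar\mu_k\lambda_{\max}(R_k)\le\omega<2$. This proves the following.

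\begin{theorem}\label{t:balanced}
Assume~\eqref{e:model} and A1--A3. Every balanced scheme for which the eigenvalues of $\cM\diag\{R_k\}$ are at most $\omega<2$ satisfies
\[
\tau\ge\frac{2-\omega}{4\bar\mu\eps^2}\ge\frac{(2-\omega)\beta^3}{8NJ}\,\kappa .
\]
\end{theorem}

The Perron correction thus removes the imbalance between blocks on which Theorem~\ref{t:main} relies.

\subsection{Limits of arbitrary weights}

Return to~\eqref{e:alg}, with arbitrary row-stochastic matrices, and put $\mu_{\max}=\max_k\mu_k$. Since $(I-B)z_0=\cA\cM\Phi^\top Uu$,
\begin{equation}\label{e:over}
\frac12\le\|z_0-z_\tau\|=\Big\|\sum_{i<\tau}B^i(I-B)z_0\Big\|
\le\tau\sqrt{NJ}\,\mu_{\max}\,\eps\,\max_{i<\tau}\|B^i\| .
\end{equation}
This leaves open the possibility of gaining speed at the price of a large overshoot $\max_i\|B^i\|$. A positivity argument excludes that possibility on a family of instances.

Let $m=1$, and let there be exactly two blocks, both global. Suppose that every $R_k$ has nonnegative entries and that $\mu_k[R_k]_{jj}\le1$ for $j=1,2$. Suppose also that a unit vector $x$ with $x_1>0>x_2$ satisfies
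\begin{equation}\label{e:chi}
\mu_k|(R_kx)_j|\le\chi|x_j|\quad\text{for all }k\text{ and }j .
\end{equation}
Reverse the sign of the second block at every node. This leaves $\cA$ unchanged, makes each $I-\mu_kR_k$ entrywise nonnegative, and makes $\cE x$ positive. In these coordinates, $B$ is nonnegative and $B\cE x\ge(1-\chi)\cE x$ entrywise. If $\chi\le1$, induction gives $\|B^i\cE x\|\ge(1-\chi)^i\ge1-i\chi$, and so $\tau\ge1/(2\chi)$. If $\chi>1$, this bound is trivial.

We apply it twice. First, take separable regressors with positive gains. The leading unit eigenvector of $R$ can be chosen positive, and it is then a positive combination of the $g_k$. The ratio of its entries lies in $[\beta,1/\beta]$, so both are at least $\beta/\sqrt2$. The orthogonal vector $u$ therefore has entries of opposite signs, with moduli at least $\beta/\sqrt2$. Since $|(R_ku)_j|=|g_{kj}\Psi_kg_k^\top u|\le\eps$, condition~\eqref{e:chi} holds for $x=\pm u$ with $\chi=\sqrt2\mu_{\max}\eps/\beta$.

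Second, note that~\eqref{e:B} holds for any temporally independent regressors with covariances $R_k$ that are independent of the noise. Take
\begin{equation}\label{e:full}
R_k=\begin{bmatrix}1&a\\a&1\end{bmatrix}\quad\text{for all }k,\qquad 0<a<1 .
\end{equation}
These covariances are not separable, and $\sum_kR_k$ has condition number $\kappa=(1+a)/(1-a)$. For $\mu_k\le1$, condition~\eqref{e:chi} holds with $x=(1,-1)^\top/\sqrt2$ and $\chi=1-a\le2/\kappa$. We collect the three conclusions.

\begin{theorem}\label{t:lower}
The following bounds hold for~\eqref{e:alg} on every graph and for all row-stochastic combination matrices.
\begin{itemize}
\item[a)] Under~\eqref{e:model} and A1--A3, if $\|B^i\|\le\Theta$ for all $i$, then $\tau\ge1/(2\sqrt{NJ}\,\Theta\,\mu_{\max}\eps)$.
\item[b)] Under~\eqref{e:model} and A1--A3, suppose that there are only two scalar global blocks, with positive gains, and that $\mu_k[R_k]_{jj}\le1$ for all $k,j$. Then $\tau\ge\beta/(2\sqrt2\,\mu_{\max}\eps)$, whatever the overshoot.
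\item[c)] For two scalar global blocks with the non-separable covariances~\eqref{e:full} and all $\mu_k\le1$, we have $\tau\ge\kappa/4$.
\end{itemize}
\end{theorem}

By part a), the settling time in Theorem~\ref{t:main} has exactly the order $1/(\mu\eps)$ on every instance. By part c), that theorem does not extend to arbitrary covariances.

\subsection{Steady-state performance}

The noise term in~\eqref{e:main} grows as $\eps$ decreases. An argument of Cram\'er--Rao type shows that this is the unavoidable price of the speed.

Start from zero guesses with $w^o=u$. Stack all measurements up to time $\tau$ as $\mathbf Hu+\bv$, so that $E\|\mathbf Hu\|^2=\tau\eps^2$. The stacked estimates at time $\tau$ equal $\mathbf L(\mathbf Hu+\bv)$, where the matrix $\mathbf L$ depends only on the regressors. Their mean is $z_0-z_\tau$. Hence, with $\|\cdot\|_{\mathrm F}$ the Frobenius norm,
\[
\tfrac14\le\|E\,\mathbf L\mathbf Hu\|^2\le\tau\eps^2\,E\|\mathbf L\|_{\mathrm F}^2 .
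\]
For any $w^o$, any initial condition and any $i\ge\tau$, the noise of the last $\tau$ instants contributes to $\bq_i$ a term distributed as $-\mathbf L\bv$. By A1, this term is orthogonal in mean square to the rest of $\bq_i$, and its mean square is $\sigma_v^2E\|\mathbf L\|_{\mathrm F}^2$. We obtain the last result.

\begin{theorem}\label{t:noise}
Under~\eqref{e:model} and A1--A3, any weights and step-sizes with finite settling time $\tau$ satisfy
\[
E\|\bq_i\|^2\ge\frac{\sigma_v^2}{4\tau\eps^2}\qquad\text{for all }i\ge\tau .
\]
In particular, $\tau\le C/(\mu\eps)$ forces an error of at least $c\mu\sigma_v^2/\eps$, which matches~\eqref{e:main}.
\end{theorem}

Block-specific weights therefore attain the optimal order of the trade-off between speed and accuracy down to $\tau$ of order $\sqrt\kappa$, a range that the schemes of Theorem~\ref{t:balanced} cannot enter. The gain matters when the signal-to-noise ratio is high enough for the transient to dominate.

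\section{Illustrative application}\label{s:example}

In the spectrum sensing model of~\cite{plata}, each block holds the spectral coefficients of one transmitter. Primary users give global blocks, and interferers give common or local ones. With flat, static and known channels, this is~\eqref{e:model}: $g_{kj}$ is the attenuation from transmitter $j$ to node $k$, and $\bS_{k,i}$ is the matrix of sampled basis functions. Two nearby primary users produce nearly equal columns of $G$.

The smallest example can be computed exactly. Take two nodes, two global blocks, $m=1$, $\Psi_k=1$ and
\[
G=\begin{bmatrix}1&a\\a&1\end{bmatrix},\qquad \beta\le a<1,\qquad \eps=1-a .
\]
With uniform weights, the eigenvalues of $W^\top U$ are $(1\pm a)^2/2$. Now let both nodes combine block~1 with weights $(3/4,1/4)$ and block~2 with weights $(1/4,3/4)$. Each block then favors the node that receives it slightly more strongly. We get
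\[
W=\frac14\begin{bmatrix}3&a\\a&3\end{bmatrix},
\]
and the eigenvalues of $W^\top U$ become $(1\pm a)(3\pm a)/4$. For $a=0.99$, their values are as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Weights&Fast mode&Slow mode\\
\hline
Uniform&$1.980$&$0.000050$\\
Block-specific&$1.985$&$0.005025$\\
\hline
\end{tabular}
\end{center}
The range of mean-stable step-sizes is almost unchanged, while the slow mode decays about one hundred times faster. The ratio is $(3-a)/(2(1-a))$, which is unbounded as $a\to1$. By Section~\ref{s:central}, centralized LMS cannot attain this order with any node weights and diagonal step-sizes. By Theorem~\ref{t:lower}b), no combination weights improve on it when $\mu_k\le1$.

\section{Conclusions and future work}\label{s:end}

For separable regressors with bounded gains on a fixed network, the freedom to weight each block separately reduces the settling time of D-NSPE from order $\kappa$ to order $\sqrt\kappa$. An arbitrarily small change of the nominal weights suffices, the improvement holds in mean square, and its cost in steady-state error has the least possible order. With bounded step-sizes and overshoot, no weights do better. Centralized LMS is thus not a performance limit for node-specific diffusion, although a fusion center can of course be faster by using a full matrix gain.

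Two questions remain open. The constants in Theorem~\ref{t:main} involve $\eps_*$, for which our proof gives no explicit value, and we do not know their best dependence on the network size. Also, both designs use prior knowledge of the gains. It would be useful to know whether the nodes can learn accelerating weights from their own data.

\appendices
\section{Proof of Lemma~\ref{l:power}}

We use the Kreiss matrix theorem in the form proved by Spijker~\cite{spijker}. It states that if a $d\times d$ matrix $M$ satisfies $\|(zI-M)^{-1}\|\le\Theta/(|z|-1)$ for all complex $z$ with $|z|>1$, then $\|M^i\|\le\mathrm e d\Theta$ for all $i\ge0$.

The matrix $K$ is invertible, with $\|K^{-1}\|\le1/\alpha$. Let $x\in\mathbb C^d$ be a unit vector. Write $K^{-1}x=\xi x+x_\perp$, where $\xi=x^HK^{-1}x$ and $x_\perp$ is orthogonal to $x$. From $K^{-1}x-x=(I-K)K^{-1}x$, we get
\[
|\xi-1|^2+\|x_\perp\|^2\le(1-\alpha)^2\big(|\xi|^2+\|x_\perp\|^2\big).
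\]
Hence $|\xi-1|\le(1-\alpha)|\xi|$, and in particular $|\xi|\ge1/2$. With $g=x^H\Gamma x\in[\gamma,1]$, it follows that
\[
|1-g/\xi|\le(1-g)+g\,|1-1/\xi|\le1-\alpha\gamma .
\]
For $f=(zI-I+K\Gamma)x$ and $|z|>1-\alpha\gamma$, we conclude that
\[
\frac{\|f\|}{\alpha}\ge|x^HK^{-1}f|=|\xi|\,\big|z-(1-g/\xi)\big|\ge\frac{|z|-(1-\alpha\gamma)}2 .
\]
Thus $M=(I-K\Gamma)/(1-\alpha\gamma)$ satisfies the resolvent condition with $\Theta=2/\alpha$, and the lemma follows.\hfill$\square$

\end{document}
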